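\documentclass[journal,10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\row}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mopt}{M_{\mathrm{opt}}}

\begin{document}

\title{Coset Guesswork on the Binary Symmetric Channel:\\
Sharp Asymptotics at Every Rate\\ and the Price of Sparse Checks}
\author{Claude}
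\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the $\rho$-th moment of the rank
$G_{\Hm}$ of a Bernoulli$(p)$ noise vector in its coset of a random binary
linear code. For fixed $0<p<1/2$ and $\rho>0$, uniformly in the number
$m\le n$ of parity checks,
\[
 \E[G_{\Hm}^\rho]=(1+o(1))(1+\Phi),\qquad
 \Phi=K\,n^{-\rho/2}\,2^{\rho(nh_{1/(1+\rho)}(p)-m)},
\]
where $h_{1/(1+\rho)}$ is a R\'enyi entropy and $K$ is explicit. All but an
exponentially small fraction of codes come within a factor $1+e^{-cn}$ of the
best $m$-bit description of the noise, linear or not. This sharpens
Tavakoli's exponent theorem, removes its restriction to rates above capacity,
and corrects the second-order term stated with it. We also extend the formula
to sparse matrices. Let $\kappa n\le m\le n$ with $\kappa>0$ fixed, and let
$d$ be any integer above a constant depending on $p,\rho,\kappa$. The least
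moment among matrices of average row weight at most $d$ obeys the same formula
with $\Phi$ multiplied by
$\exp\{(1+O(1/d))\rho(1+\rho)m\theta^{2d}/2\}$, for an explicit
$\theta\in(0,1)$. At fixed rates with a positive exponent, sparse matrices can
therefore match dense ones if and only if $n\theta^{2d}\to0$, and every LDPC
ensemble of bounded row weight has a strictly larger exponent than the random
ensemble.
\end{abstract}

\begin{IEEEkeywords}
Guesswork, coset decoding, random linear codes, exact asymptotics,
R\'enyi entropy, parity-check density, LDPC codes.
\end{IEEEkeywords}

%==================================================================
\section{Introduction}
%==================================================================

Guesswork is the position of a random outcome in the list of all outcomes,
sorted from most to least likely~\cite{massey}. Ar{\i}kan~\cite{arikan} showed
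that the R\'enyi entropy of order $\alpha=1/(1+\rho)$ determines its $\rho$-th
moment up to a factor polynomial in the blocklength. In connection with
noise-guessing decoders~\cite{grand}, Tavakoli~\cite{tavakoli} studied the
guesswork $G_{\Hm}$ of Bernoulli$(p)$ noise when its syndrome under a random
parity-check matrix $\Hm$ of rate $R$ is known. The main theorem of that
paper~\cite[Thm.~5]{tavakoli} states that
\begin{equation}\label{eq:old}
 \tfrac1n\log_2\E[G_{\Hm}^\rho]\to\rho\,(h_\alpha(p)+R-1)
\end{equation}
under a hypothesis equivalent to $R>1-h_b(p)$, that is, for rates above
capacity. The paper also states a second-order term $-\rho\log_2n$, and it
asks how the exponent of LDPC codes compares with~\eqref{eq:old}.

Other work bears on the first-order exponent. Bracher, Hof and
Lapidoth~\cite[Lemma~5]{bhl} found the best $m$-bit description for a guesser.
It depends on the source and is in general nonlinear. Tan and
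Hayashi~\cite[Thm.~2]{tanhayashi} bounded the conditional R\'enyi entropy left
by universal hashing. Together with Ar{\i}kan's inequality, their bound gives
the exponent at all rates when $\rho\le1$. The smoothing theorems of Pathegama
and Barg~\cite{pb} (integer orders) and Yan and Ling~\cite{yanling} (real
orders) control the corresponding R\'enyi quantity of random linear codes for
larger $\rho$. We therefore claim little novelty for the exponent itself. Any
route through Ar{\i}kan's inequality, however, leaves a factor of order
$n^\rho$ undetermined.

Our main result, Theorem~\ref{thm:main}, finds the moment up to a factor
$1+o(1)$, uniformly in the rate, for the ensemble and for almost every code in
it. Its second part gives the optimal dependence on the row weight $d$, for
$d$ above a constant and rates bounded away from $1$. Sparsity multiplies the
growing term of the moment by an exponential factor, whose logarithm we find
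to relative accuracy $O(1/d)$. The converse holds for every matrix and is
matched by a randomized construction. The nearest earlier results on sparsity
known to us concern other criteria, namely reliable
decoding~\cite{gallager,ws} and randomness extraction in total
variation~\cite{bg}.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:sandwich} gives
finite-length bounds for arbitrary noise. Section~\ref{sec:balls} reduces
Bernoulli noise to Hamming balls, and Section~\ref{sec:sparse} studies the
syndrome of a ball under sparse checks. These pieces are combined in
Section~\ref{sec:main}. Sections~\ref{sec:general} and~\ref{sec:ldpc} treat
noise with memory and LDPC ensembles. Section~\ref{sec:numerical} compares the
formula with published simulations.

%==================================================================
\section{System Model and Notation}\label{sec:model}
%==================================================================

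Fix $p\in(0,\frac12)$ and $\rho>0$, and put $t=1+\rho$ and $\alpha=1/t$.
Unless stated otherwise, the noise $X\in\F_2^n$ has law
$P=\mathrm{Bernoulli}(p)^{\otimes n}$ and is independent of the parity-check
matrix $\Hm\in\F_2^{m\times n}$. We write $|x|$ for Hamming weight, $h_b$ for
binary entropy in bits, and $h_u(p)=\log_2(p^u+(1-p)^u)/(1-u)$ for binary
R\'enyi entropy. The latter is strictly decreasing in $u$.

\begin{definition}[Guesswork given a description]\label{def:G}
List $\F_2^n$ in a fixed order of nonincreasing probability, and let $G_0(x)$
be the position of $x$. For a map $\psi:\F_2^n\to\F_2^m$, set
\[
 G_\psi(x)=\bigl|\{y:G_0(y)\le G_0(x),\ \psi(y)=\psi(x)\}\bigr|,
 \qquad M(\psi)=\sum_xP(x)G_\psi(x)^\rho .
\]
Let $\Mopt$ be the minimum of $M(\psi)$ over all such maps.
\end{definition}

The value $M(\psi)$ does not depend on how ties are ordered. For
$\psi(x)=\Hm x$, the variable $G_{\Hm}(X)$ is the coset guesswork
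of~\cite{tavakoli}, and its ensemble moment is $\E M(\Hm)$.
Definition~\ref{def:G} applies unchanged to any law on $\F_q^n$ and to maps
into $\F_q^m$.

\begin{definition}[Sparse optimum]
For an integer $d\ge1$, let $M_d$ be the minimum of $M(\Hm)$ over all
$\Hm\in\F_2^{m\times n}$ with at most $dm$ nonzero entries.
\end{definition}

The results are expressed through
\[
 z=\frac p{1-p},\qquad
 \delta=\frac{p^\alpha}{p^\alpha+(1-p)^\alpha},\qquad
 \theta=1-2\delta,\qquad
 K=\frac{1-z}{t^{3/2}\,(1-z^\alpha)^{t}\,(2\pi\delta(1-\delta))^{\rho/2}},
\]
and
\begin{equation}\label{eq:PhiDelta}
 \Phi=K\,n^{-\rho/2}\,2^{\rho(nh_\alpha(p)-m)},\qquad
 \Delta=\frac{\rho(1+\rho)}2\,m\,\theta^{2d}.
\end{equation}
Note that $p<\delta<\frac12$. With $Q=\mathrm{Bernoulli}(\delta)^{\otimes n}$
we have
\begin{equation}\label{eq:tilt}
 P(x)=2^{n\rho h_\alpha(p)}\,Q(x)^t .
\end{equation}
Summing over $x$ shows that $h_\alpha(p)=h_t(\delta)<h_b(\delta)$.

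We use two auxiliary exponents, $k=\lceil\rho\rceil+3$ and
$s=\min(1,\rho/2)$. Inner products $\langle f,g\rangle$ and norms $\|f\|_u$ on
$\F_2^j$ refer to the uniform probability measure, and
$\chi_I(\sigma)=(-1)^{\sum_{i\in I}\sigma_i}$. Positive constants $c,C$ may
change from line to line. They depend only on $p,\rho$ and, where these occur,
$q$ and $\kappa$. Every $o(1)$ is taken as $n\to\infty$, uniformly in the
remaining variables.

\begin{example}[Running example]\label{ex:run}
For $p=0.1$ and $\rho=1$ we get $\delta=\frac14$, $\theta=\frac12$,
$h_{1/2}(p)=\log_21.6$, and
\[
 \Phi=\frac{2}{\sqrt{3\pi n}}\;1.6^{\,n}\,2^{-m},\qquad \Delta=m\,4^{-d}.
\]
\end{example}

%==================================================================
\section{Finite-Length Sandwich Bounds}\label{sec:sandwich}
%==================================================================

In this section $P$ is any law on $\F_q^n$. For a linear map,
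\begin{equation}\label{eq:count}
 G_{\Hm}(x)=|S_x\cap\ker\Hm|,\qquad
 S_x=\{y-x:G_0(y)\le G_0(x)\},
\end{equation}
where $0\in S_x$ and $|S_x|=G_0(x)$. We estimate such counts by the standard
method of sorting tuples by their rank, as in~\cite{pb}.

\begin{lemma}[Points of a random subspace in a set]\label{lem:count}
Let $\cC$ be a random subspace of $\F_q^n$, $\cA$ an event, and $T\ge1$.
Suppose that
\begin{equation}\label{eq:local}
 \Pb(\cA,\ \cV\subseteq\cC)\le T\,q^{-m\dim\cV}
 \quad\text{for all subspaces $\cV$ with }\dim\cV\le k .
\end{equation}
Let $0\in S\subseteq\F_q^n$, $N=|S\cap\cC|$ and $\lambda=q^{-m}|S|$. Then, with
$C=C(q,\rho)$,
\[
 \E[\one_{\cA}(N^\rho-1)]\le CT\lambda\quad\text{if }\lambda\le1,
 \qquad
 \E[\one_{\cA}N^\rho]\le T\lambda^\rho(1+C/\lambda)\quad\text{if }\lambda\ge1 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:local},
\[
 \E[\one_{\cA}N^k]\le
 T\sum_{v_1,\dots,v_k\in S}q^{-m\dim\operatorname{span}(v_1,\dots,v_k)} .
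\]
Given $v_1,\dots,v_{j-1}$, at most $q^k$ choices of $v_j$ leave the span
unchanged, and each other choice contributes a factor $q^{-m}$. The sum is
thus at most $(\lambda+q^k)^k$. Since $\rho\le k$, Jensen's inequality gives
$\E[\one_{\cA}N^\rho]\le T(\lambda+q^k)^\rho$, which proves the second bound.

Restricting the sum to $v_1\ne0$ gives
$\E[\one_{\cA}(N-1)N^{k-1}]\le T\lambda(\lambda+q^k)^{k-1}$. The first bound
follows because $N\ge1$, so that $N^\rho-1\le N^k-1\le k(N-1)N^{k-1}$.
\end{proof}

\begin{theorem}[Sandwich for arbitrary noise]\label{thm:sandwich}
Let $X$ have any law on $\F_q^n$, let $\Hm$ be uniform on $\F_q^{m\times n}$,
and put $\lambda=q^{-m}G_0(X)$. Then, with $C=C(q,\rho)$,
\begin{equation}\label{eq:sandwich}
 \E[\max(1,\lambda)^\rho]\le\Mopt\le\E M(\Hm)
 \le1+\E[\lambda^\rho]+C\,\E[\lambda^s+\lambda^{\rho-s}] .
\end{equation}
\end{theorem}

\begin{proof}
For any $\psi$, each value of $G_\psi$ is taken at most $q^m$ times. Assigning
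the smallest values to the most likely vectors gives
$M(\psi)\ge\E[\lceil\lambda\rceil^\rho]$. This is the argument
of~\cite[Lemma~5]{bhl}, and it proves the first inequality.

The kernel of $\Hm$ satisfies~\eqref{eq:local} with $T=1$ and $\cA$ the sure
event. Apply Lemma~\ref{lem:count} to~\eqref{eq:count}, use
$\lambda\le\lambda^s$ for $\lambda\le1$ and
$\lambda^{\rho-1}\le\lambda^{\rho-s}$ for $\lambda\ge1$, and average over $X$.
\end{proof}

%==================================================================
\section{Decomposition into Hamming Balls}\label{sec:balls}
%==================================================================

\subsection{Guesswork on One Ball}

We return to Bernoulli noise. Let $\cB_w=\{x:|x|\le w\}$, let $V_w=|\cB_w|$,
and let $U_w$ be the uniform law on $\cB_w$. Put $p_w=p^w(1-p)^{n-w}$ for
$w\le n$, and $p_{n+1}=0$. Then $P$ is the mixture $\sum_{w=0}^n\tau_wU_w$ with
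$\tau_w=(p_w-p_{w+1})V_w$. Hence
\begin{equation}\label{eq:mix}
 M(\Hm)=\sum_{w=0}^n\tau_w\Gamma_w,\qquad
 \Gamma_w=\frac1{V_w}\sum_{x\in\cB_w}G_{\Hm}(x)^\rho\ge1 .
\end{equation}
Define
\[
 \lambda_w=2^{-m}V_w,\qquad f_w(\sigma)=2^m\,U_w\{x:\Hm x=\sigma\}.
\]
Thus $f_w$ is the density of the syndrome of $U_w$, and
$\|f_w\|_t\ge\|f_w\|_1=1$.

\begin{lemma}[Ball sandwich]\label{lem:ball}
For every $\Hm$ and $w$,
\[
 \frac{\lambda_w^\rho}{t}\,\|f_w\|_t^t\le\Gamma_w\le
 \frac{\lambda_w^\rho}{t}\,\|f_w\|_t^t\,(1+1/\lambda_w)^t .
\]
\end{lemma}

\begin{proof}
The ball is an initial segment of the list. Its $N=\lambda_wf_w(\sigma)$
elements with syndrome $\sigma$ therefore have coset ranks $1,\dots,N$. Sum
the inequalities $N^t/t\le\sum_{j\le N}j^\rho\le(N+1)^t/t$ over $\sigma$ and
divide by $V_w$. For the upper bound, use
$\|f_w+1/\lambda_w\|_t\le\|f_w\|_t(1+1/\lambda_w)$.
\end{proof}

\subsection{The Dominant Radii}

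Set $\nu_w=\tau_w\lambda_w^\rho/(t\Phi)$. This number does not depend on $m$.
The next lemma is a routine local limit calculation. Related approximations of
unconstrained guesswork appear in~\cite{andersson,beirami}.

\begin{lemma}[Distribution of the radius]\label{lem:radius}
The following hold.
\begin{enumerate}
\item[(i)] $\sum_w\nu_w\to1$, and
 $\sum_{|w-\delta n|>\eta n}\nu_w\le Ce^{-c\eta^2n}$ for all $\eta\in(0,1]$.
\item[(ii)] $\sum_{w\ge(p+\delta)n/2}\tau_w\to0$.
\item[(iii)] $\sum_w\tau_w\lambda_w^u\le Ce^{-cn}(1+\Phi)$ for
 $u\in\{s,\rho-s\}$.
\item[(iv)] $2^{-m\rho}\,\E[G_0(X)^\rho]=(1+o(1))\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\zeta=z^\alpha=\delta/(1-\delta)$ and
$\varsigma^2=n\delta(1-\delta)$. Let $Y\sim\mathrm{Bin}(n,\delta)$, and let $J$
be independent of $Y$ with $\Pb(J=j)=(1-\zeta)\zeta^j$ for $j\ge0$. Write
$b_w=\Pb(Y+J=w)$. For $w\le n$ we have
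$b_w=(1-\zeta)\delta^w(1-\delta)^{n-w}V_w$. For $w<n$ we have
$\tau_w=(1-z)p_wV_w$, so~\eqref{eq:tilt} and the definition of $K$ give
\[
 \nu_w=t^{1/2}(2\pi\varsigma^2)^{\rho/2}\,b_w^{\,t}.
\]
For $w=n$ there is an extra factor $1/(1-z)$.

By the de Moivre--Laplace local limit theorem, and because $J$ has a fixed
finite mean,
\[
 \sup_w\Bigl|\sqrt{2\pi}\,\varsigma\,b_w
 -e^{-(w-\delta n)^2/(2\varsigma^2)}\Bigr|\to0 .
\]
The central limit theorem now yields
\[
 (2\pi\varsigma^2)^{\rho/2}\sum_{w\ge0}b_w^{\,t}
 =\E\,e^{-\rho(Y+J-\delta n)^2/(2\varsigma^2)}+o(1)\to t^{-1/2}.
\]
The local limit also gives $\nu_w\le Cb_w$. By Hoeffding's inequality,
$\Pb(|Y+J-\delta n|>\eta n)\le2e^{-\eta^2n/2}+\zeta^{\eta n/2}$. This proves
the tail bound. It also shows that the terms $w\ge n$ are negligible, so
$\sum_w\nu_w\to1$.

(ii) In the same way, $(\tau_w)$ is the law of $\min(n,Y'+J')$, where
$Y'\sim\mathrm{Bin}(n,p)$ and $J'$ is an independent geometric variable with
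ratio $z$. Since $p<\delta$, the law of large numbers gives the claim.

(iii) Part (i), applied with $u$ in place of $\rho$, bounds the sum by
$C\,2^{u(nh_{1/(1+u)}(p)-m)}$. As $0<u<\rho$, we have
$h_{1/(1+u)}(p)<h_\alpha(p)$. The sum is thus at most $Ce^{-cn}y^u$, where
$y=2^{nh_\alpha(p)-m}$. Finally, $y^u\le1+y^\rho\le Cn^{\rho/2}(1+\Phi)$.

(iv) Both sides scale as $2^{-m\rho}$, so take $m=0$. Then $f_w=1$ and
$\lambda_w=V_w\ge w+1$. By~\eqref{eq:mix} and Lemma~\ref{lem:ball}, the ratio
$\E[G_0^\rho]/\Phi$ lies between $\sum_w\nu_w$ and $\sum_w\nu_w(1+1/V_w)^t$.
Both sums tend to $1$ by (i).
\end{proof}

%==================================================================
\section{The Syndrome of a Ball Under Sparse Checks}\label{sec:sparse}
%==================================================================

By Lemmas~\ref{lem:ball} and~\ref{lem:radius}, the matrix affects the growing
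part of the moment through $\|f_w\|_t^t$ for $w$ near $\delta n$. We now bound
this quantity for sparse matrices. Fix $\kappa\in(0,1)$. Throughout this
section,
\begin{equation}\label{eq:standing}
 \kappa n\le m\le n,\qquad d_0\le d\le(\ln n)^2,\qquad
 \eta=d^{-2},\qquad \cW=\{w:|w-\delta n|\le\eta n\},
\end{equation}
where $d_0=d_0(p,\rho,\kappa)$ is a sufficiently large constant. In particular
$\theta-3\eta\ge\theta/2$ and $\delta-\eta\ge(p+\delta)/2$.

\subsection{A Lower Bound for Every Matrix}

\begin{theorem}[Sparse converse]\label{thm:lower}
Under~\eqref{eq:standing}, every $\Hm\in\F_2^{m\times n}$ with at most $dm$
nonzero entries satisfies, for all $w\in\cW$,
\[
 \|f_w\|_t^t\ge(1-o(1))\,e^{(1-C/d)\Delta}.
\]
\end{theorem}

\begin{proof}
We test $f_w$ against a product function. The product has to be truncated,
because Fourier coefficients of a ball can be negative at large weights. Put
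$\vartheta=\theta-3\eta$.

\noindent\textbf{Step 1: Fourier coefficients of the ball.}
We claim that
\begin{equation}\label{eq:kraw}
 \E_{x\sim U_w}(-1)^{v\cdot x}\ge\vartheta^{|v|}
 \qquad\text{whenever }|v|\le\vartheta\eta n .
\end{equation}
It suffices to prove this for $x$ uniform on a sphere of radius $j\le w$. Let
$\phi_l$ denote the expectation in that case when $|v|=l$. Multiplying
$(-1)^{v\cdot x}$ by $\sum_i(-1)^{x_i}=n-2j$ gives the Krawtchouk recurrence
\[
 (n-2j)\phi_l=l\phi_{l-1}+(n-l)\phi_{l+1}.
\]
We have $\phi_0=1$ and $\phi_1=1-2j/n\ge\vartheta+\eta$. If
$\phi_l\ge\vartheta\phi_{l-1}>0$ and $l\le\vartheta\eta n$, then
\[
 (n-l)\phi_{l+1}\ge\bigl(n(\vartheta+\eta)-l/\vartheta\bigr)\phi_l
 \ge n\vartheta\phi_l .
\]
So $\phi_{l+1}\ge\vartheta\phi_l$, and~\eqref{eq:kraw} follows by induction.

\noindent\textbf{Step 2: Unequal row weights.}
Let row $i$ have weight $d_i$. Put $\beta_i=\vartheta^{\max(d_i,d/2)}$ if
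$d_i\le2d$, and $\beta_i=0$ otherwise. Let $\Sigma=\sum_i\beta_i^2$. The
tangent to the convex function $u\mapsto\vartheta^{2u}$ at $u=d$ is
\[
 \ell(u)=\vartheta^{2d}\bigl(1-2(u-d)\ln(1/\vartheta)\bigr).
\]
For $d\ge d_0$ we have $\ell(0)\le\vartheta^d$ and $\ell(2d)\le0$. Hence
$\beta_i^2\ge\ell(d_i)$ for every $i$. Since $\ell$ is affine and decreasing,
and the mean of the $d_i$ is at most $d$,
\begin{equation}\label{eq:Sigma}
 m\vartheta^{2d}\le\Sigma\le n\theta^d .
\end{equation}

\noindent\textbf{Step 3: The test function.}
Let $g=\prod_{i=1}^m(1+\rho\beta_i\chi_{\{i\}})$, and let $g_j$ be its part of
degree $j$. Set $D=\lfloor\vartheta\eta n/(2d)\rfloor$ and
$\tilde g=\sum_{j\le D}g_j$. Then $D\to\infty$, and
$\Sigma/D\le Cd^3\theta^d$ is as small as we wish when $d_0$ is large. We will
use the bound
\[
 \sum_{|I|=j}\prod_{i\in I}\beta_i^2\le\Sigma^j/j!\le(e\Sigma/j)^j .
\]

Suppose that $|I|\le D$ and $\beta_i>0$ for all $i\in I$. The sum of the rows
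in $I$ then has weight at most $\sum_{i\in I}d_i\le\vartheta\eta n$.
By~\eqref{eq:kraw}, $\langle f_w,\chi_I\rangle\ge\prod_{i\in I}\beta_i$.
Therefore
\begin{equation}\label{eq:num}
 \langle f_w,\tilde g\rangle
 \ge\prod_i(1+\rho\beta_i^2)-\sum_{j>D}(e\rho\Sigma/j)^j
 \ge\prod_i(1+\rho\beta_i^2)-2^{-D}.
\end{equation}

Let $t'=t/\rho$ be the exponent conjugate to $t$. Bonami's
inequality~\cite[Thm.~9.21]{odonnell} states that
$\|F\|_u\le(u-1)^{j/2}\|F\|_2$ for $u\ge2$ and every real function $F$ on the
cube of degree at most $j$. With $u=\max(2,t')$ it gives
\begin{equation}\label{eq:den}
 \|\tilde g\|_{t'}\le\|g\|_{t'}+\sum_{j>D}(C\Sigma/j)^{j/2}
 \le\|g\|_{t'}+2^{-D}.
\end{equation}
The factors of $g$ are independent, and $t'-1=1/\rho$. Taylor expansion
therefore gives
\[
 \|g\|_{t'}=\prod_i\bigl(1+\tfrac\rho2\beta_i^2+O(\beta_i^4)\bigr).
\]

\noindent\textbf{Conclusion.}
The main terms in~\eqref{eq:num} and~\eqref{eq:den} are at least $1$, and
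$\beta_i^2\le\theta^d$. By H\"older's inequality,
\[
 \|f_w\|_t\ge\frac{\langle f_w,\tilde g\rangle}{\|\tilde g\|_{t'}}
 \ge(1-o(1))\exp\{(\tfrac\rho2-C\theta^d)\Sigma\}.
\]
Raise this to the power $t$, and use~\eqref{eq:Sigma} together with
$\vartheta^{2d}\ge(1-C/d)\theta^{2d}$.
\end{proof}

\subsection{A Matching Ensemble}

Independent sparse rows can leave codewords of very small weight, which keep
the moment away from $1$ at low rates. We use a fraction $1/d$ of the rows to
remove these words, changing only one entry in each such row.

Put $\bar h=\frac12(h_\alpha(p)+h_b(\delta))$, so that
$h_\alpha(p)<\bar h<h_b(\delta)$. Before choosing $d_0$, fix
$\eps\in(0,\frac14)$ with
\begin{equation}\label{eq:eps}
 2\eps\ln\frac e{2\eps}\le\frac\kappa{10},\qquad
 h_b(\eps)\le\frac{h_b(\delta)-\bar h}2 .
\end{equation}
Write $r(v)=1-2|v|/n$ and $|v|_*=\min(|v|,n-|v|)$. The function $|\cdot|_*$ is
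subadditive. Call $v$ \emph{extreme} if $|v|_*\le\eps n$, and let $\cX$ be the
set of extreme vectors. Then $|\cX|\le2^{1+nh_b(\eps)}$, and
$|r(v)|\le\gamma:=1-2\eps$ for $v\notin\cX$.

\begin{definition}[Repaired sparse ensemble]\label{def:ens}
Let $m_2=\lfloor m/d\rfloor$ and $m_1=m-m_2$. Put $d_i=d$ for $i\le m_1$, and
$d_i=d-1$ for $i>m_1$. Generate the rows in order as $\row_i=a_i+\xi_i$, where
$\xi_i$ is a sum of $d_i$ fresh independent uniform unit vectors.

The shift $a_i$ is $0$ unless $i>m_1$ and the kernel of the earlier rows
contains a nonzero extreme vector. In that case let $v$ be the first such
vector. Take $a_i$ to be $0$ or the first unit vector in the support of $v$,
chosen so that $\Pb(\row_i\cdot v=1\mid\row_1,\dots,\row_{i-1})\ge\frac12$.
\end{definition}

Every row has weight at most $d$. The shift depends only on the earlier rows
and changes only the sign of a Fourier coefficient. Hence, for all $v$,
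\begin{equation}\label{eq:bias}
 \bigl|\E[(-1)^{\row_i\cdot v}\mid\row_1,\dots,\row_{i-1}]\bigr|
 =|r(v)|^{d_i}\le|r(v)|^{d-1}.
\end{equation}
Let $\cA$ be the event that $\ker\Hm$ contains no nonzero extreme vector, and
put
\[
 T=\exp(2^k\gamma^{d-1}n).
\]
Since $d^4\gamma^d\to0$ as $d\to\infty$, and $\eta^2n\ge n/(\ln n)^8$, for any
given $c,C$ we may choose $d_0$ so that
\begin{equation}\label{eq:absorb}
 n^C\,T\,e^{-c\eta^2n}=o(1).
\end{equation}

\begin{lemma}[Distance and subspace probabilities]\label{lem:repair}
Under~\eqref{eq:standing}, the ensemble of Definition~\ref{def:ens} has
$\Pb(\cA)=1-o(1)$, and $\cC=\ker\Hm$ satisfies~\eqref{eq:local} with $q=2$ and
the above $\cA$ and $T$.
\end{lemma}

\begin{proof}
Let $\cC_1$ be the kernel of the first $m_1\ge\kappa n/2$ rows. If
$|v|_*=\omega n$, then
\[
 \Pb(v\in\cC_1)\le\Bigl(\frac{1+e^{-2\omega d}}2\Bigr)^{m_1}
 \le\exp\Bigl(-\frac\kappa5\,n\min(1,\omega d)\Bigr).
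\]
There are at most $2(e/\omega)^{\omega n}$ such $v$. For
$d^{-2}\le\omega\le2\eps$ we have
$\omega\ln(e/\omega)\le\frac\kappa{10}\min(1,\omega d)$, by~\eqref{eq:eps} and
because $\ln(ed^2)\le\kappa d/10$ for $d\ge d_0$. So, except with probability
$2(n+1)e^{-\kappa n/(10d)}=o(1)$, every $v\in\cC_1$ with $|v|_*\le2\eps n$ has
$|v|_*<n/d^2\le\eps n$.

In that case $\cC_1\cap\cX$ is closed under addition. It is a subspace of
dimension at most $1+nh_b(d^{-2})\le m_2/4$. As long as a nonzero part of this
subspace remains in the kernel, each further row lowers its dimension with
conditional probability at least $\frac12$. A nonzero part survives with
probability at most $\Pb(\mathrm{Bin}(m_2,\frac12)<m_2/4)=o(1)$.

Now let $\dim\cV\le k$. If $\cV$ contains a nonzero extreme vector, the left
side of~\eqref{eq:local} is zero. Otherwise, use
$\one\{\row_i\perp\cV\}=|\cV|^{-1}\sum_{v\in\cV}(-1)^{\row_i\cdot v}$
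and~\eqref{eq:bias}. Each row annihilates $\cV$ with conditional probability at
most $|\cV|^{-1}(1+2^k\gamma^{d-1})$. Multiplying over the rows
gives~\eqref{eq:local}.
\end{proof}

The idea of comparing sparse and dense codes on subspaces of good distance is
due to Mosheiff et al.~\cite{mrrsw}. Here the comparison loses the factor $T$,
which can be far larger than $e^\Delta$. To obtain the sharp penalty, we add
one check at a time and express the increment through overlaps of independent
samples. This device comes from the cavity and interpolation methods;
see~\cite{montanari} for its use with LDPC codes.

\begin{theorem}[Sparse achievability]\label{thm:upper}
Assume~\eqref{eq:standing} and $m\le\bar hn$. For the ensemble of
Definition~\ref{def:ens} and all $w\in\cW$,
\[
 \E\|f_w\|_t^t\le(1+o(1))\,e^{(1+C/d)\Delta}.
\]
\end{theorem}

\begin{proof}
We have $V_w\ge2^{nh_b(\delta-\eta)}/(n+1)$. By~\eqref{eq:eps}, for large
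$d_0$ and $n$,
\begin{equation}\label{eq:room}
 |\cX|/\lambda_w\le e^{-cn}.
\end{equation}

\noindent\textbf{Step 1: Overlaps without checks.}
For $x^1,\dots,x^k\in\cB_w$ and $I\subseteq\{1,\dots,k\}$, write
$x^I=\sum_{i\in I}x^i$. Call the tuple \emph{bad} if
\[
 |r(x^1+x^2)|>\theta^2+9\eta\quad\text{or}\quad
 |r(x^1+x^2+x^3+x^4)|>\theta^4+9\eta .
\]
Since $w\le n/2$, we have $U_w\le(n+1)\,\mathrm{Bernoulli}(w/n)^{\otimes n}$
pointwise. Under the product law, and for $l\in\{2,4\}$, the quantity
$r(x^1+\dots+x^l)$ is an average of $n$ independent signs of mean
$(1-2w/n)^l\in[0,\theta^l+8\eta]$. Hoeffding's inequality gives
\begin{equation}\label{eq:bad}
 U_w^{\otimes k}(\mathrm{bad})\le4(n+1)^4e^{-\eta^2n/2}.
\end{equation}

\noindent\textbf{Step 2: Adding one check.}
Let $f^{(j)}$ be the density of the first $j$ syndrome bits of $U_w$, and put
$F_j=\E\|f^{(j)}\|_t^t$. Then $F_0=1$ and $F_j\ge1$. Fix the first $j$ rows and
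$\sigma\in\F_2^j$ with $f^{(j)}(\sigma)>0$. Let $\Pb_\sigma$ and $\E_\sigma$
refer to independent uniform samples $x^1,\dots,x^k$ from the elements of
$\cB_w$ with partial syndrome $\sigma$.

Put $\mu=\E_\sigma(-1)^{\row_{j+1}\cdot x^1}$. On the two extensions of
$\sigma$, the density $f^{(j+1)}$ takes the values
$f^{(j)}(\sigma)(1\pm\mu)$. For $|\mu|\le1$,
\[
 \tfrac12\bigl[(1+\mu)^t+(1-\mu)^t\bigr]\le1+\tfrac{\rho t}2\mu^2+C\mu^4 .
\]
For $l\in\{2,4\}$ we have
$\mu^l=\E_\sigma(-1)^{\row_{j+1}\cdot(x^1+\dots+x^l)}$. By~\eqref{eq:bias}, the
average of $\mu^l$ over $\row_{j+1}$ is at most
$(\theta^l+9\eta)^{d_{j+1}}+\Pb_\sigma(\mathrm{bad})$. Using $F_j\ge1$, we get
\begin{equation}\label{eq:rec}
 F_{j+1}\le F_j\Bigl(1+\tfrac{\rho t}2(\theta^2+9\eta)^{d_{j+1}}
 +C(\theta^4+9\eta)^{d_{j+1}}+CE_j(t)\Bigr),
\end{equation}
where
\[
 E_j(u)=\E\Bigl[2^{-j}\sum_\sigma f^{(j)}(\sigma)^u\,
 \Pb_\sigma(\mathrm{bad})\Bigr].
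\]

\noindent\textbf{Step 3: The error term.}
Since $t\le k$ and $\Pb_\sigma(\mathrm{bad})\le1$, Jensen's inequality gives
$E_j(t)\le E_j(k)^{t/k}$. As $k$ is an integer,
\[
 E_j(k)=\E\Bigl[\one_{\mathrm{bad}}\prod_{i\le j}
 2^{k-1}\one\{\row_i\cdot x^1=\dots=\row_i\cdot x^k\}\Bigr],
\]
where now $(x^1,\dots,x^k)\sim U_w^{\otimes k}$ is independent of $\Hm$. The
$i$-th factor is nonnegative and equals
$\sum_{|I|\text{ even}}(-1)^{\row_i\cdot x^I}$. Conditioning successively and
applying~\eqref{eq:bias}, we obtain
\[
 E_j(k)\le\E[\one_{\mathrm{bad}}W^m],\qquad
 W=\sum_{|I|\text{ even}}|r(x^I)|^{d-1}\ge1 .
\]

View the sets $I$ as vectors in $\F_2^k$. Let $L$ be the dimension of the span
of those even $I$ for which $x^I$ is extreme. Then
$W\le2^L+2^k\gamma^{d-1}$, so $W^m\le T2^{Lm}$.

If $L=l\ge1$, there are linearly independent sets $I_1,\dots,I_l$ with
$x^{I_1},\dots,x^{I_l}\in\cX$. There are at most $2^{kl}$ choices of these
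sets. For each choice, select $l$ indices on which their incidence matrix is
invertible. Given the other $k-l$ samples, the values $x^{I_1},\dots,x^{I_l}$
determine the $l$ selected samples. Hence $\Pb(L=l)\le(2^k|\cX|/V_w)^l$.
Together with~\eqref{eq:bad} and~\eqref{eq:room}, this gives
\[
 E_j(k)\le T\Bigl(U_w^{\otimes k}(\mathrm{bad})
 +\sum_{l=1}^k\bigl(2^k|\cX|/\lambda_w\bigr)^l\Bigr)
 \le Cn^4\,T\,e^{-c\eta^2n}.
\]
By~\eqref{eq:absorb}, $\sum_{j<m}E_j(t)=o(1)$.

\noindent\textbf{Conclusion.}
Since $\eta=d^{-2}$, we have $(\theta^2+9\eta)^d\le(1+C/d)\theta^{2d}$. At most
$m/d$ rows have $d_i=d-1$, and each contributes at most $C\theta^{2d}$ through
the term involving $\theta^2$. The term involving $\theta^4$ is at most
$C\theta^{4d}\le C\theta^{2d}/d$ for every row. Iterating~\eqref{eq:rec} gives
$\ln F_m\le(1+C/d)\Delta+o(1)$.
\end{proof}

%==================================================================
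\section{Proof of the Main Theorem}\label{sec:main}
%==================================================================

\begin{theorem}[Sharp asymptotics of coset guesswork]\label{thm:main}
Fix $p\in(0,\frac12)$ and $\rho>0$. Let the noise be
$\mathrm{Bernoulli}(p)^{\otimes n}$, and let $\Phi,\Delta$ be as
in~\eqref{eq:PhiDelta}.
\begin{enumerate}
\item[(a)] Let $\Hm$ be uniform among all binary $m\times n$ matrices, or among
those of full rank. Uniformly in $0\le m\le n$,
\begin{equation}\label{eq:dense}
 \E M(\Hm)=(1+o(1))(1+\Phi),\qquad \Mopt=(1+o(1))(1+\Phi).
\end{equation}
Moreover, there is $c>0$ such that, for all large $n$ and all such $m$,
\begin{equation}\label{eq:quenched}
 \Pb\bigl(M(\Hm)>(1+e^{-cn})\Mopt\bigr)\le e^{-cn}.
\end{equation}
\item[(b)] For each $\kappa\in(0,1)$ there are $d_0$ and $C$, depending only on
$p,\rho,\kappa$, such that uniformly over integers $\kappa n\le m\le n$ and
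$d\ge d_0$,
\begin{equation}\label{eq:sparse}
 (1-o(1))\bigl(1+\Phi\,e^{(1-C/d)\Delta}\bigr)\le M_d\le
 (1+o(1))\bigl(1+\Phi\,e^{(1+C/d)\Delta}\bigr).
\end{equation}
The upper bound is met by a full-rank matrix whose rows all have weight at
most $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Dense matrices.}
Let $\Hm$ be uniform and $\lambda=2^{-m}G_0(X)$. Since $G_0\le V_w$ on $\cB_w$,
Lemma~\ref{lem:radius}(iii) gives
$\E[\lambda^s+\lambda^{\rho-s}]\le Ce^{-cn}(1+\Phi)$. Also,
\[
 \max(1,\lambda)^\rho=1+\lambda^\rho-\min(1,\lambda)^\rho
 \ge1+\lambda^\rho-\lambda^s .
\]
By Theorem~\ref{thm:sandwich}, both $\Mopt$ and $\E M(\Hm)$ lie within
$Ce^{-cn}(1+\Phi)$ of $1+\E[\lambda^\rho]$. Lemma~\ref{lem:radius}(iv) now
gives~\eqref{eq:dense}, and it follows that
\[
 \E[M(\Hm)-\Mopt]\le Ce^{-cn}\Mopt .
\]
The variable $M(\Hm)-\Mopt$ is nonnegative. A uniform matrix has full rank with
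probability at least $\prod_{i\ge1}(1-2^{-i})>\frac14$, so the last bound
survives conditioning on full rank, with $4C$ in place of $C$. This
proves~\eqref{eq:dense} for both ensembles. Markov's inequality
gives~\eqref{eq:quenched}, with a smaller $c$.

\noindent\textbf{Step 2: The lower bound in (b) for $d\le(\ln n)^2$.}
Use $\Gamma_w\ge1$ outside $\cW$ and Lemma~\ref{lem:ball} inside it.
By~\eqref{eq:mix},
\[
 M(\Hm)\ge\sum_{w\notin\cW}\tau_w+\Phi\sum_{w\in\cW}\nu_w\|f_w\|_t^t .
\]
By Lemma~\ref{lem:radius}(i) and (ii), both $\sum_{w\notin\cW}\tau_w$ and
$\sum_{w\in\cW}\nu_w$ tend to $1$. Theorem~\ref{thm:lower} completes this step.

\noindent\textbf{Step 3: The upper bound in (b) for $d\le(\ln n)^2$.}
Draw $\Hm$ as in Definition~\ref{def:ens}. Lemmas~\ref{lem:count}
and~\ref{lem:repair}, applied to~\eqref{eq:count} for $x\in\cB_w$, give
\begin{equation}\label{eq:rough}
 \E[\one_{\cA}(\Gamma_w-1)]\le CT(\lambda_w^s+\lambda_w^\rho)
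 \qquad(0\le w\le n).
\end{equation}

Suppose first that $m>\bar hn$. Then $\Phi\le Ce^{-cn}$. Sum~\eqref{eq:rough}
against $\tau_w$, and use Lemma~\ref{lem:radius} and~\eqref{eq:absorb}. This
gives $\E[\one_{\cA}(M(\Hm)-1)]\le CTe^{-cn}=o(1)$.

Suppose next that $m\le\bar hn$. By the same estimates, the radii $w\notin\cW$
contribute at most
\[
 CT\bigl(e^{-cn}(1+\Phi)+e^{-c\eta^2n}\Phi\bigr)=o(1)(1+\Phi)
\]
to $\E[\one_{\cA}(M(\Hm)-1)]$. For $w\in\cW$ we have $\lambda_w\to\infty$
by~\eqref{eq:room}. By Lemma~\ref{lem:ball} and Theorem~\ref{thm:upper}, these
radii contribute at most
\[
 \sum_{w\in\cW}\tau_w\E\Gamma_w\le(1+o(1))\,\Phi\,e^{(1+C/d)\Delta}.
\]

In both cases, dividing by $\Pb(\cA)=1-o(1)$ shows that $\E[M(\Hm)\mid\cA]$
obeys the upper bound in~\eqref{eq:sparse}. Hence so does some matrix of the
ensemble. If that matrix is rank deficient, replace its redundant rows by unit
vectors that raise the rank. The kernel shrinks, so by~\eqref{eq:count} the
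moment does not increase.

\noindent\textbf{Step 4: Larger $d$.}
Let $d_1=\lfloor(\ln n)^2\rfloor$. For $d\ge d_1$ we have $\Delta=o(1)$ and
$\Mopt\le M_d\le M_{d_1}$. Steps 1 and 3 give $M_d=(1+o(1))(1+\Phi)$, which
is~\eqref{eq:sparse} in this range.
\end{proof}

In the next two corollaries $R\in(0,1)$ is fixed, $m=\lceil n(1-R)\rceil$, and
$R_\rho=1-h_\alpha(p)$. This cutoff rate lies strictly below the capacity
$1-h_b(p)$.

\begin{corollary}[Expansion of the moment]\label{cor:exp}
Let $\Hm$ be as in Theorem~\ref{thm:main}(a). If $R>R_\rho$, then
\begin{equation}\label{eq:second}
 \log_2\E M(\Hm)=\rho\,(nh_\alpha(p)-m)-\frac\rho2\log_2n+\log_2K+o(1).
\end{equation}
If $R\le R_\rho$, then $\E M(\Hm)\to1$. The exponent is therefore
$\Lambda(\rho)=\rho\,(R-R_\rho)^+$, and~\eqref{eq:old} holds exactly when
$R\ge R_\rho$.
\end{corollary}

\begin{proof}
In the first case $\Phi\to\infty$, and in the second $\Phi\le Kn^{-\rho/2}$.
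Apply~\eqref{eq:dense}.
\end{proof}

\begin{remark}[The logarithmic term]
Equation~\eqref{eq:second} shows that the term $-\rho\log_2n$ stated
in~\cite[Thm.~9]{tavakoli} must be replaced by $-\frac\rho2\log_2n$. The
argument given there produces that term only in the lower bound.
\end{remark}

\begin{corollary}[Required row weight]\label{cor:density}
If $R<R_\rho$, there is a constant $d$ for which $M_d\to1$. If $R>R_\rho$ and
$d=d(n)$, then
\[
 \frac{M_d}{\Mopt}\to1
 \quad\Longleftrightarrow\quad
 d-\frac{\ln n}{2\ln(1/\theta)}\to+\infty .
\]
For $R>R_\rho$ and fixed $d\ge d_0$, every limit point of $\frac1n\log_2M_d$
equals
\[
 \Lambda(\rho)+\bigl(1+O(1/d)\bigr)\frac{\rho(1+\rho)(1-R)}{2\ln2}\,\theta^{2d}.
\]
\end{corollary}

\begin{proof}
Take $\kappa=1-R$, and enlarge $d_0$ so that $C/d_0\le\frac12$
in~\eqref{eq:sparse}. If $R<R_\rho$, then $\Phi$ decays exponentially, and so
does $\Phi e^{2\Delta}$ for a large constant $d$. If $R>R_\rho$, then
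$\Phi\to\infty$, and so $\ln(M_d/\Mopt)=(1+O(1/d))\Delta+o(1)$ for $d\ge d_0$.
This gives the last claim. It also gives the equivalence, because the condition
on $d$ says that $\Delta\to0$, and $M_d\ge M_{d_0}$ when $d<d_0$.
\end{proof}

\begin{example}
In Example~\ref{ex:run}, the hypothesis of~\cite{tavakoli} requires $R$ to
exceed the capacity $0.531$, while $R_1\approx0.322$. At rates below $R_1$,
checks of bounded weight can bring the mean number of guesses to $1+o(1)$. At
rates above $R_1$, the optimal mean is asymptotic to
$2(3\pi n)^{-1/2}1.6^n2^{-m}$. Average row weight $d$ suffices to reach it
precisely when $d-\frac12\log_2n\to\infty$.
\end{example}

%==================================================================
\section{Noise with Memory and $q$-ary Extension}\label{sec:general}
%==================================================================

Theorem~\ref{thm:sandwich} assumes nothing about the noise, so it also covers
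additive channels with memory, a case left open in~\cite{tavakoli}. We use
Ar{\i}kan's inequality~\cite[Thm.~1 and Prop.~4]{arikan} in the following form.
For any law $P$ on $\F_q^n$ and any map $\psi$,
\begin{equation}\label{eq:arikan}
 \frac{A(\psi)}{(1+n\ln q)^\rho}\le M(\psi)\le A(\psi),\qquad
 A(\psi)=\sum_\sigma\Bigl(\sum_{x:\psi(x)=\sigma}P(x)^\alpha\Bigr)^t .
\end{equation}

\begin{theorem}[Arbitrary noise]\label{thm:general}
Fix $q$ and $\rho>0$. Let $X\sim P_n$, where $P_n$ is any law on $\F_q^n$. Let
$\Hm$ be uniform on $\F_q^{m\times n}$, and put
$\Psi=q^{-m\rho}\E[G_0(X)^\rho]$. Then
\[
 \max(1,\Psi)\le\Mopt\le\E M(\Hm)
 \le1+\Psi+C(q,\rho)\bigl(\Psi^{s/\rho}+\Psi^{1-s/\rho}\bigr).
\]
In particular, $\E M(\Hm)=(1+o(1))(1+\Psi)$ if $\Psi\to0$ or $\Psi\to\infty$.
If $m/n\to1-R$ and the R\'enyi entropy rate
$\mathsf H_\alpha=\lim_n\frac1{n(1-\alpha)}\log_2\sum_xP_n(x)^\alpha$ exists,
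then
\[
 \tfrac1n\log_2\E M(\Hm)\to
 \rho\,\bigl(\mathsf H_\alpha-(1-R)\log_2q\bigr)^+ .
\]
\end{theorem}

\begin{proof}
Insert $\E[\lambda^u]\le\Psi^{u/\rho}$, valid for $0<u<\rho$,
in~\eqref{eq:sandwich}. This proves the inequalities, and it shows that
$\E M(\Hm)$ is within a constant factor of $\max(1,\Psi)$.
By~\eqref{eq:arikan} with a constant map $\psi$,
$\frac1n\log_2\Psi\to\rho(\mathsf H_\alpha-(1-R)\log_2q)$.
\end{proof}

%==================================================================
\section{Application: LDPC Versus Random Ensembles}\label{sec:ldpc}
%==================================================================

Theorem~\ref{thm:main}(b) requires $d\ge d_0$. If a polynomial factor is
conceded, the test-function argument works for every $d$. The result is a
R\'enyi analogue of Gallager's bound on the rate of reliable codes with a given
row weight~\cite{gallager}.

\begin{theorem}[Lower bound for every row weight]\label{thm:ldpc}
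Let the noise be Bernoulli$(p)$, and let every row of $\Hm\in\F_2^{m\times n}$
have weight at most $d$, where $d\ge1$. Then
\[
 M(\Hm)\ge(1+n\ln2)^{-\rho}\;
 2^{\rho\left(nh_\alpha(p)-m\,h_t\left((1-\theta^d)/2\right)\right)}.
\]
\end{theorem}

\begin{proof}
Let $f$ be the density of the syndrome of $Q$. By~\eqref{eq:tilt}, the quantity
in~\eqref{eq:arikan} is $A(\Hm)=2^{\rho(nh_\alpha(p)-m)}\|f\|_t^t$. Put
$\beta=\theta^d$ and $f^\circ=\prod_i(1+\beta\chi_{\{i\}})$. The sum $v$ of the
rows in a set $I$ has weight at most $d|I|$, so
\[
 \langle f,\chi_I\rangle=\theta^{|v|}\ge\beta^{|I|}
 =\langle f^\circ,\chi_I\rangle .
\]
The function $g=(f^\circ)^\rho$ is a product of factors $a+b\chi_{\{i\}}$ with
$a,b\ge0$, so its Fourier coefficients are nonnegative. Thus
$\langle f,g\rangle\ge\langle f^\circ,g\rangle=\|f^\circ\|_t^t$. Since
$\|g\|_{t/\rho}=\|f^\circ\|_t^\rho$, H\"older's inequality gives
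\[
 \|f\|_t^t\ge\|f^\circ\|_t^t=2^{\rho m(1-h_t((1-\beta)/2))}.
\]
The claim follows from~\eqref{eq:arikan}.
\end{proof}

\begin{remark}[Sign of the gap]
Consider any ensemble of design rate $R\in(0,1)$ and bounded row weight, such
as Gallager's regular ensemble. Let
$\Lambda_{\mathrm{LDPC}}(\rho)=\liminf_n\frac1n\log_2\E M(\Hm)$. Since
$h_t((1-\theta^d)/2)<1$, Theorem~\ref{thm:ldpc} gives
$\Lambda_{\mathrm{LDPC}}(\rho)>\Lambda(\rho)$ whenever $R\ge R_\rho$. For
$R<R_\rho$ we have $\Lambda_{\mathrm{LDPC}}(\rho)\ge0=\Lambda(\rho)$. The
difference whose sign is left open in~\cite{tavakoli} is therefore never
negative, and it is positive throughout the range of rates treated there.
\end{remark}

%==================================================================
\section{Comparison with Finite-Length Simulations}\label{sec:numerical}
%==================================================================

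Table~\ref{tab:num} evaluates~\eqref{eq:dense} at the three parameter sets
simulated in~\cite{tavakoli}, each with $10^4$ trials. The table is an
illustration only, and we ran no new simulations.

\begin{table}[!ht]
\centering
\caption{Values of $\frac1n\log_2\E[G_{\Hm}]$ for $p=0.1$ and $\rho=1$.}
\label{tab:num}
\begin{tabular}{cccccc}
\toprule
$n$ & $m$ & Simulated in~\cite{tavakoli} & $\frac1n\log_2(1+\Phi)$
 & $\Lambda(1)$ & $\Lambda(1)-\frac1n\log_2n$\\
\midrule
32 & 16 & 0.0838 & 0.0876 & 0.1781 & 0.0218\\
32 &  8 & 0.3313 & 0.3307 & 0.4281 & 0.2718\\
64 & 16 & 0.3961 & 0.3715 & 0.4281 & 0.3343\\
\bottomrule
\end{tabular}
\end{table}

The agreement is close in the first two rows. In the third row, the leading
terms of~\eqref{eq:dense} for $\rho=1$ and $\rho=2$ give
$\E[G_{\Hm}^2]/\E[G_{\Hm}]^2\approx10^4$. This suggests that a sample mean over
$10^4$ trials has a relative error of order one there.

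%==================================================================
\section{Conclusion}
%==================================================================

For Bernoulli noise, the coset guesswork moment of a random linear code is
$(1+o(1))(1+\Phi)$ at every rate, and almost every code is asymptotically as
good as the best nonlinear description. For rates bounded away from $1$ and
$d\ge d_0$, limiting the average row weight to $d$ multiplies $\Phi$ by
$e^{(1+O(1/d))\Delta}$ in the optimum.

Three questions remain. At fixed $d$ we determine the sparsity penalty only to
relative accuracy $O(1/d)$, and its exact value is open. Our achievability
proof uses the ensemble of Definition~\ref{def:ens}, and we have not shown that
Gallager's regular ensemble attains the same bound. Finally, the sparse results
are proved only for binary memoryless noise.

\begin{thebibliography}{99}

\bibitem{massey}
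J.~L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE Int. Symp. Inf.
Theory}, 1994, p.~204.

\bibitem{arikan}
E.~Ar{\i}kan, ``An inequality on guessing and its application to sequential
decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~99--105, 1996.

\bibitem{grand}
K.~R. Duffy, J.~Li, and M.~M\'edard, ``Capacity-achieving guessing random
additive noise decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7,
pp.~4023--4040, 2019.

\bibitem{tavakoli}
H.~Tavakoli, ``Guesswork under linear constraints: Exact exponent for coset
decoding,'' arXiv:2607.00205, 2026.

\bibitem{bhl}
A.~Bracher, E.~Hof, and A.~Lapidoth, ``Guessing attacks on distributed-storage
systems,'' arXiv:1701.01981, 2017.

\bibitem{tanhayashi}
V.~Y.~F. Tan and M.~Hayashi, ``Analysis of remaining uncertainties and
exponents under various conditional R\'enyi entropies,'' \emph{IEEE Trans. Inf.
Theory}, vol.~64, no.~5, pp.~3734--3755, 2018; arXiv:1605.09551.

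\bibitem{pb}
M.~Pathegama and A.~Barg, ``R\'enyi divergence guarantees for hashing with
linear codes,'' arXiv:2405.04406, 2024.

\bibitem{yanling}
H.~Yan and C.~Ling, ``Smoothing linear codes by R\'enyi divergence and
applications to security reduction,'' arXiv:2405.10124, 2024.

\bibitem{gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{ws}
G.~Wiechman and I.~Sason, ``Improved bounds on the parity-check density and
achievable rates of binary linear block codes with applications to LDPC
codes,'' arXiv:cs/0505057, 2005.

\bibitem{bg}
A.~Bogdanov and S.~Guo, ``Sparse extractor families for all the entropy,''
arXiv:1207.6260, 2012.

\bibitem{andersson}
K.~Andersson, ``Exact probability distribution versus entropy,''
arXiv:1405.2418, 2014.

\bibitem{beirami}
A.~Beirami, R.~Calderbank, M.~Christiansen, K.~Duffy, and M.~M\'edard, ``A
characterization of guesswork on swiftly tilting curves,'' \emph{IEEE Trans.
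Inf. Theory}, vol.~65, no.~5, 2019.

\bibitem{odonnell}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press,
2014.

\bibitem{mrrsw}
J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas, and M.~Wootters, ``LDPC codes
achieve list decoding capacity,'' in \emph{Proc. 61st IEEE Symp. Foundations of
Computer Science}, 2020.

\bibitem{montanari}
A.~Montanari, ``Tight bounds for LDPC and LDGM codes under MAP decoding,''
arXiv:cs/0407060, 2004.

\end{thebibliography}

\end{document}
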